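# When Can Learning from Positive and Unlabeled Data under Covariate Shift Do without Importance Weights?

Claude

*Autonomous unpublished manuscript*

## Abstract

In *learning from positive and unlabeled data* (PU learning), a classifier is trained without negative labels. Under the *covariate shift*, the parametric convergence rate is available if the importance function $w$ is known. The weights can be dropped if only one specified class shifts and the class-priors are known. In this paper, we determine all the shifts for which they can be dropped, for a learner who knows the joint law of $w$ and the class-posterior $\eta$ but assumes no smoothness.

On $\mathbb R^d$, the minimax error in estimating the label-dependent part of the test risk converges to exactly
$$\Delta=\min_{a,b,c}\mathrm E|\eta w-a\eta-bw-c|.$$
The parametric rate survives if the pairs $(\eta,w)$ lie on a possibly degenerate hyperbola $(\eta-b)(w-a)=\text{const}$. For every other law, no convergence rate can be guaranteed.

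On a large domain of $k$ points, with $n$ samples of each kind, every finitely supported law has one of two minimax rates. The rate is $n^{-1/2}$ on a hyperbola and $n^{-1/2}+\min\{1,k/(n\log k)\}$ otherwise. The latter is also the worst-case rate for bounded $w$.

## 1 Introduction

A binary classifier is normally trained on examples of both classes. In many applications only one class is recorded, and the other appears only within unlabeled data. PU learning handles this by rewriting the classification risk in terms of the available distributions (du Plessis, Niu, and Sugiyama 2015).

The population may also change after the positive data have been collected. Under the covariate shift (Shimodaira 2000), the input distribution changes while the class-posterior stays fixed. Sakai and Shimizu (2019) introduced an importance-weighted PU risk for this setting and derived the parametric rate for its minimizer. Their theorem takes the importance function as known.

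Since this function is hard to estimate, they also examined when it is needed. They found that their risk requires weights when only the positive class shifts, but not when only the negative class shifts. Hammoudeh and Lowd (2020) later handled the positive-only shift with a different risk that does not use the importance function. Neither analysis tells us whether other shifts admit such a risk, or what is lost when none exists.

In this paper, we answer both questions. We describe a shift by its *profile*, the joint law of the class-posterior $\eta(x)$ and the importance $w(x)$. The learner knows the profile, but not which inputs carry which values. Our results are as follows.

- On $\mathbb R^d$ without smoothness, we determine the minimax error within a factor of six for every profile and all three sample sizes, and we find its limit exactly (Theorem 1). The learner may also hold side information, such as a previously fitted importance function.
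- Without side information, the parametric rate of Sakai and Shimizu is attainable if and only if the profile lies on a hyperbola (Theorem 2). The two one-class shifts are degenerate hyperbolas. The nondegenerate ones give unbiased risks for shifts in which both classes move.
- On a large domain of $k$ points, with equal sample sizes, every other finitely supported profile is as hard as an arbitrary shift with bounded weights, up to constants. While $n=o(k/\log k)$, no method improves asymptotically on the worst-case error of an estimator with three fixed coefficients, even in the leading constant (Theorem 3).

**Related work:** Ben-David and Urner (2012) constructed shifts with bounded weights on $k$ points that require order $\sqrt k$ samples. For the closely related average treatment effect, Zeng et al. (2024) proved a lower bound of order $k/(n\log n)$ and an upper bound of order $k/n$, apart from the parametric term. These works design their own hard distributions. Our lower bound holds for each prescribed finitely supported profile off a hyperbola, and we match it.

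Structure-agnostic lower bounds (Balakrishnan, Kennedy, and Wasserman 2023; Jin and Syrgkanis 2025) give worst-case orders over balls around pilot estimates. Theorem 1 instead fixes the joint law and gives an exact limit. D'Amour and Franks (2021) and Tasche (2022) study which reductions of the inputs keep the usual adjustment valid, whereas we compare against all estimators.

Several of our tools are established ones. Proving that affine estimators are nearly minimax by duality follows Donoho (1994). Hiding a perturbation in many small cells follows Ritov and Bickel (1990) and Robins et al. (2009), and passing to a single slow instance follows Devroye (1982). Moment matching and polynomial bias correction on large alphabets were developed by Valiant and Valiant (2011), Jiao et al. (2015), and Wu and Yang (2016). To treat every profile, we multiply a moment-matching prior on the point masses by a dual certificate of the profile. The certificate cancels the terms of degree at most one, and the prior cancels the following degrees.

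## 2 Background

This section fixes the setting, recalls the known risks, and defines the minimax error.

### 2.1 Problem Setting

An *instance* consists of a training input distribution $p_{\rm tr}$, a class-posterior $\eta(x)=p(y=+1\mid x)$, and an importance function $w\ge0$ with $\mathrm E[w]=1$. Here $\mathrm E$ applied to functions of $x$ is the expectation over $p_{\rm tr}$. The test input distribution is $p_{\rm te}=w\,p_{\rm tr}$, and $\eta$ is shared. Throughout, the class-priors $\pi=\mathrm E[\eta]$ and $\pi'=\mathrm E[\eta w]$ lie in $(0,1)$.

The learner receives three independent i.i.d. samples:

- $n_{\rm P}$ positive training points from $(\eta/\pi)p_{\rm tr}$;
- $n_{\rm U}$ unlabeled training points from $p_{\rm tr}$;
- $n_{\rm T}$ unlabeled test points from $p_{\rm te}$.

We write $\mathrm E_{\rm P},\mathrm E_{\rm U},\mathrm E_{\rm T}$ for the corresponding expectations and add a hat for sample averages.

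For a loss $\ell$, put $\widetilde\ell(m)=\ell(m)-\ell(-m)$. The test risk of a classifier $g$ is
$$R^{\rm te}(g)=\theta(\widetilde\ell\circ g)+\mathrm E_{\rm T}[\ell(-g)],\qquad \theta(f):=\mathrm E[f\eta w].\tag{1}$$
The second term is estimated by a plain average, so the difficulty lies in $\theta$.

### 2.2 PU Risks under Dataset Shift

The weighted risk of Sakai and Shimizu (2019) rests on $\theta(f)=\pi\mathrm E_{\rm P}[fw]$. Under the negative-only shift, the positive class-conditional distribution is unchanged, and they use
$$\theta(f)=\pi'\mathrm E_{\rm P}[f].\tag{2}$$
Under the positive-only shift, the negative class-conditional distribution is unchanged. With $\kappa=(1-\pi')/(1-\pi)$, this gives
$$\theta(f)=\kappa\pi\mathrm E_{\rm P}[f]+\mathrm E_{\rm T}[f]-\kappa\mathrm E_{\rm U}[f],\tag{3}$$
which underlies the approach of Hammoudeh and Lowd (2020).

### 2.3 Minimax Error of a Profile

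Let $s(x)\in\mathbb R^{d'}$ be *side information*: a known function, fixed before the samples are drawn. A constant $s$ means that there is none. The *profile* $\mu$ is the law of $(\eta(x),w(x),s(x))$ under $p_{\rm tr}$. We define
$$M(\mu):=\inf_{\widehat\theta}\ \sup\ \mathbb E\,|\widehat\theta-\theta(f)|,$$
where $\mathbb E$ is over the samples. The supremum is over all Borel instances and side information on $\mathbb R^d$ with profile $\mu$, and all Borel $f$ with $|f|\le1$. The estimator may use $\mu$, $s$, and $f$.

In particular, the learner knows both class-priors. The profile also reveals whether either one-class shift holds, since these say that $w$ is constant on $\{\eta>0\}$ or on $\{\eta<1\}$.

## 3 PU Classification without Importance Weights

We first give a nearly minimax estimator and use it to classify shifts. We then turn to finite domains, where the weights can eventually be learned.

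### 3.1 Proposed Approach

For bounded Borel functions $a,b,c$ of $s$, let
$$\widehat\theta_{a,b,c}(f):=\pi\widehat{\mathrm E}_{\rm P}[fa]+\widehat{\mathrm E}_{\rm T}[fb]+\widehat{\mathrm E}_{\rm U}[fc].\tag{4}$$
Its mean is $\mathrm E[f(a\eta+bw+c)]$. For $|f|\le1$, its standard deviation is at most
$$V(a,b,c):=\Big(\frac{\pi\mathrm E[\eta a^2]}{n_{\rm P}}+\frac{\mathrm E[wb^2]}{n_{\rm T}}+\frac{\mathrm E[c^2]}{n_{\rm U}}\Big)^{1/2}.$$
This leads to two quantities, which depend on the instance only through its profile:
$$\Delta:=\inf_{a,b,c}\mathrm E|\eta w-a\eta-bw-c|,$$
$$\Delta_n:=\inf_{a,b,c}\big\{\mathrm E|\eta w-a\eta-bw-c|+V(a,b,c)\big\}.$$

The following result is proved in Appendix A.

**Theorem 1.** *For every profile and all $n_{\rm P},n_{\rm U},n_{\rm T}\ge1$,*
$$\max\{\Delta,\ \Delta_n/6\}\le M(\mu)\le\Delta_n.$$
*Hence $M(\mu)\to\Delta$ as the three sample sizes tend to infinity. The lower bound $\Delta$ remains valid if the learner also knows $p_{\rm tr}$ and receives any finite number of negative training points.*

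No bound on $w$ is required.

**Discussion:** If $s=w$, truncations of $a=w$ with $b=c=0$ give $\Delta=0$ and $\Delta_n\le(\pi\mathrm E[\eta w^2]/n_{\rm P})^{1/2}$. Thus $\Delta$ is exactly the limiting error that knowledge of the importance function would remove.

If $s=(\widehat w,\widehat\eta)$ consists of bounded pilot estimates, then $(a,b,c)=(\widehat w,\widehat\eta,-\widehat w\widehat\eta)$ leaves the residual $(\eta-\widehat\eta)(w-\widehat w)$. This is the doubly robust construction of Robins, Rotnitzky, and Zhao (1994).

From now on, except in Appendix A, there is no side information, and $a,b,c$ are numbers.

### 3.2 Classification of Covariate Shifts

We call a profile *hyperbolic* if there are $a,b,c$ such that, almost surely,
$$\eta w=a\eta+bw+c,\qquad\text{equivalently}\qquad(\eta-b)(w-a)=c+ab.\tag{5}$$
For such a profile, Eq. (1) becomes
$$R^{\rm te}(g)=a\pi\mathrm E_{\rm P}[\widetilde\ell(g)]+b\,\mathrm E_{\rm T}[\widetilde\ell(g)]+c\,\mathrm E_{\rm U}[\widetilde\ell(g)]+\mathrm E_{\rm T}[\ell(-g)].\tag{6}$$
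Its empirical version is unbiased and needs only $a\pi$, $b$, and $c$. It is convex in $g$ whenever $\ell$ is convex and $\widetilde\ell$ is linear.

To compare with the theorem of Sakai and Shimizu, take $\ell(m)=(1-m)^2/4$ and $g=\beta^\top\phi$. We call the basis $\phi$ *admissible* if it is bounded and $H=\mathrm E_{\rm T}[\phi\phi^\top]$ is nonsingular. The test risk is then minimized by
$$\beta^*=H^{-1}\big(2\theta(\phi)-\mathrm E_{\rm T}[\phi]\big).\tag{7}$$

**Theorem 2.** *Let $n_{\rm P}=n_{\rm U}=n_{\rm T}=n$. For a profile $\mu$ without side information, the following are equivalent.*

1. *The profile is hyperbolic.*
2. *$M(\mu)\to0$ as $n\to\infty$.*
3. *Some learner has $\|\widehat\beta-\beta^*\|=\mathcal O_p(n^{-1/2})$ for every fixed instance on $\mathbb R^d$ with profile $\mu$ and every admissible basis.*
4. *Statement 3 holds with $n^{-1/2}$ replaced by some positive sequence $\varepsilon_n\to0$.*

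*If they fail, there are two fixed classifiers such that any rule for choosing between them has worst-case expected excess misclassification rate at least $\Delta>0$, for every $n$.*

The proof is in Appendix B. The hyperbolic profiles are of the following kinds.

**Negative-Only Shift.** Here $(a,b,c)=(\pi'/\pi,0,0)$, and we recover Eq. (2).

**Positive-Only Shift.** Here $(a,b,c)=(\kappa,1,-\kappa)$, and we recover Eq. (3).

**Level-Set Shift.** More generally, $c+ab=0$ means that $w$ is constant outside $\{\eta=b\}$ and unrestricted on it. The one-class shifts are the cases $b=0$ and $b=1$.

**Linear-Fractional Shift.** If $c+ab\ne0$, then $w=(a\eta+c)/(\eta-b)$. Section 4.2 gives a sampling mechanism that produces such shifts.

Suppose that Eq. (5) holds and $1,\eta,w$ are linearly independent. The bias term in $\Delta_n$ then grows at least linearly away from the exact coefficients, while the Lipschitz constant of $V$ tends to zero. The exact coefficients therefore attain $\Delta_n$ for all large samples. For such profiles, the known estimators based on Eqs. (2) and (3) are minimax within a factor of six.

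### 3.3 Implementation on a Finite Domain

Suppose that there are $k$ possible inputs and $n$ samples of each kind. For profiles that are not hyperbolic, we estimate the weights and apply a polynomial bias correction.

Put $N=n/2$, and use an independent $\mathrm{Poisson}(N)$ number of points from each sample. If one of these numbers exceeds $n$, output zero. Otherwise, let $P_x,U_x,T_x$ be the counts of $x$ in the three samples. Set
$$L=\Big\lfloor\frac{\log_2k}{6}\Big\rfloor,\qquad q_j=(-1)^j\binom{L+2}{j+2}\Big/\binom{L+2}{2},$$
so that $q_0=1$ and $q_j=0$ for $j>L$. Output
$$\widehat\theta(f)=\frac\pi N\sum_xf(x)\,P_x\,\frac{T_x\,(1-q_{U_x+1})}{U_x+1},\tag{8}$$
clipped to $[-1,1]$. This estimator uses the profile only through $\pi$.

### 3.4 Convergence Analysis

Let $M_{k,n}(\mu)$ be the minimax error of Section 2.3 with $\mathbb R^d$ replaced by $k$ points and all sample sizes equal to $n$. Appendix C proves the following.

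**Theorem 3.** *Let $\mu$ be a finitely supported profile without side information. For all $k\ge k_0(\mu)$ and $n\ge1$, with constants depending only on $\mu$,*
$$M_{k,n}(\mu)\asymp\begin{cases}n^{-1/2}&\text{if $\mu$ is hyperbolic},\\[2pt] n^{-1/2}+\min\Big\{1,\dfrac{k}{n\log k}\Big\}&\text{otherwise.}\end{cases}$$
*Estimator (8) attains the second rate on all instances with $w\le B$, with a constant depending only on $B$ and $\pi$. Moreover,*
$$M_{k,n}(\mu)\to\Delta\qquad\text{if }n,k\to\infty\text{ and }n=o(k/\log k).$$
*The lower bounds remain valid if $n$ negative training points are also given.*

The same dichotomy holds under weaker prior knowledge, such as an assumption that $(\eta(x),w(x))$ always lies in a given bounded set.

**Corollary 4.** *Suppose the learner knows only that the profile belongs to a nonempty convex family of finitely supported profiles with a common $\pi$ and $w\le B$. For large $k$, the minimax rate is the first rate of Theorem 3 if one triple $(a,b,c)$ satisfies Eq. (5) for the whole family. Otherwise it is the second rate. The constants depend on the family.*

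*Proof.* Let $\mathcal A(\mu)\subseteq\mathbb R^3$ be the affine set of solutions of Eq. (5). Then
$$\mathcal A\big((\mu+\mu')/2\big)=\mathcal A(\mu)\cap\mathcal A(\mu').$$
If no $\mathcal A(\mu)$ is empty, one of least dimension is therefore contained in all the others. A single estimator (4) then has error $\mathcal O(n^{-1/2})$ on the whole family. If some $\mathcal A(\mu)$ is empty, use estimator (8). In both cases, the matching lower bound is Theorem 3 applied to one member. □

## 4 Examples

We evaluate $\Delta$ in two settings. All numbers are exact calculations.

### 4.1 Noiseless Labels

Let $\eta\in\{0,1\}$, and measure the shift of each class by
$$D_+=\min_t\mathrm E\big[\eta|w-t|\big],\qquad D_-=\min_t\mathrm E\big[(1-\eta)|w-t|\big].$$
The residual $\eta w-a\eta-bw-c$ equals $(1-b)w-(a+c)$ on positives and $-bw-c$ on negatives. The two intercepts can be chosen separately, so
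$$\Delta=\min_b\big\{|1-b|D_++|b|D_-\big\}=\min\{D_+,D_-\}.$$
Thus, with noiseless labels, a profile is hyperbolic exactly when at least one class is unchanged.

In their MNIST experiment, Sakai and Shimizu take balanced classes and exchange subclass proportions $0.1$ and $0.9$ within one class. Treating the digits as noiseless, the shifted class has $w\in\{9,1/9\}$, and its value of $D_\pm$ is $0.05\,(9-1/9)=4/9$. Either shift alone has $\Delta=0$. Applying both gives $\Delta=4/9$, which is close to the error $1/2$ guaranteed by ignoring the data.

### 4.2 Selection by an Earlier Response

Suppose that both populations are selected from one pool of users according to an earlier response. This response is drawn from $p(y\mid x)$, independently of the label given $x$. The retention probabilities then have the form $r_0+r_1\eta>0$ for training and $r_0'+r_1'\eta$ for testing. Hence
$$w=\gamma\,\frac{r_0'+r_1'\eta}{r_0+r_1\eta},$$
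where $\gamma$ is the overall training retention rate divided by the overall test retention rate.

If $r_1\ne0$, Eq. (5) holds with $(a,b,c)=(\gamma r_1',-r_0,\gamma r_0')/r_1$. The selection design thus supplies an unbiased risk, although both classes generally shift. When also $r_1'=0$, the positive data drop out, and Eq. (6) reduces to learning from two unlabeled sets (Lu et al. 2019).

If only the test population is selected, so that $r_1=0\neq r_1'$, then $w$ is affine in $\eta$ and $\eta w$ is quadratic. The profile is not hyperbolic unless $\eta$ takes at most two values. For example, uniform $\eta$ and $w=2\eta$ give
$$\Delta=2\int_0^1\big|(t-\tfrac14)(t-\tfrac34)\big|\,dt=\tfrac18.$$
This residual is optimal because its sign is orthogonal to $1$ and $t$.

## 5 Conclusions

We determined when knowledge of the joint law of the class-posterior and the importance function can replace the importance function itself. Without smoothness, it can do so exactly for hyperbolic shifts. Every other finitely supported profile has, up to constants, the worst-case rate on a large finite domain. Assumptions that tie $\eta$ or $w$ to the geometry of the inputs, and nonconvex families of profiles, lie outside this classification.

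## A Proof of Theorem 1

We use two standard facts. If laws $Q_+,Q_-$ have total variation distance $D$, then every estimator and every $\theta_0\ge0$ satisfy
$$\frac12\sum_{\sigma=\pm}\mathbb E_\sigma|\widehat\theta-\sigma\theta_0|\ge\theta_0(1-D),\qquad\frac12\sum_{\sigma=\pm}Q_\sigma\big(|\widehat\theta-\sigma\theta_0|\ge\theta_0\big)\ge\frac{1-D}2.\tag{9}$$
Also, $D^2\le1-(\int\sqrt{dQ_+dQ_-})^2$. The integral, called the affinity, is multiplicative over independent observations.

We begin with a dual certificate.

**Lemma 5.** *There are functions $\psi,\psi_0$ of $(\eta,w,s)$ with values in $[-1,1]$ such that, for all bounded $a(s),b(s),c(s)$,*
$$\mathrm E[\psi\eta w]=\Delta_n,\qquad|\mathrm E[\psi(a\eta+bw+c)]|\le V(a,b,c),$$
$$\mathrm E[\psi_0\eta w]=\Delta,\qquad\mathrm E[\psi_0(a\eta+bw+c)]=0.$$

*Proof.* The map
$$h\mapsto\inf_{a,b,c}\{\mathrm E|h-a\eta-bw-c|+V(a,b,c)\}$$
is a seminorm on $L^1(\mu)$, bounded by the $L^1$ norm. By the Hahn–Banach theorem, some linear functional dominated by this seminorm agrees with it at $\eta w$. The functional has the form $h\mapsto\mathrm E[\psi h]$ with $|\psi|\le1$. Evaluating it at $a\eta+bw+c$ gives the inequality. Replacing $V$ by zero gives $\psi_0$. □

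Next we turn a certificate into instances. Uncountable standard Borel spaces are isomorphic, so we may write inputs as $x=(v,s,u)\in\{\pm1\}\times\mathbb R^{d'}\times[0,1)$. We take $f(x)=v$.

**Lemma 6.** *Let $\chi(\eta,w,s)\in[-1,1]$ and $\sigma\in\{\pm1\}$. Let $\nu_\sigma$ be the law under which $(\eta,w,s)\sim\mu$ and $v\in\{\pm1\}$ has conditional mean $\sigma\chi$. For every integer $K\ge1$, there is a random instance with the following properties.*

1. *In each realization, $(v,\eta,w,s)$ has law $\nu_\sigma$ under $p_{\rm tr}$. Thus the profile is $\mu$ and $\theta(f)=\sigma\mathrm E[\chi\eta w]$.*
2. *Draw $m$ independent points, each from a distribution whose density with respect to $p_{\rm tr}$ is a function of $(\eta,w)$. Averaged over the instance, their law is within total variation $m^2/(2K)$ of the law obtained by replacing the $u$-coordinates with fresh independent uniform variables.*

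*Proof.* Under $p_{\rm tr}$, let $(v,s)$ have its $\nu_\sigma$-marginal, and let $u$ be independent and uniform. Every probability kernel into a Borel space can be represented as a measurable function of its argument and a uniform variable (Kallenberg 2002, Lemma 3.22). So there is a measurable $Z_\sigma(v,s,\omega)$ whose law, for uniform $\omega$, is the conditional law of $(\eta,w)$ given $(v,s)$ under $\nu_\sigma$.

Draw $\xi_0,\dots,\xi_{K-1}$ independently and uniformly from $[0,1)$, and define
$$J=\lfloor Ku\rfloor,\qquad\omega=(Ku+\xi_J)\bmod1,\qquad(\eta,w)(x)=Z_\sigma(v,s,\omega).$$
For every $\xi$, the variables $J$, $\omega$, and $(v,s)$ are independent under $p_{\rm tr}$, and $J$ and $\omega$ are uniform. This proves the first property.

A density depending on $(\eta,w)$ changes only the law of $(v,s,\omega)$, in a way that does not involve $\xi$. Thus the indices $J$ of the observations remain uniform and independent of these triples. They are distinct except with probability at most $m^2/(2K)$. When they are distinct, the within-cell positions $(\omega-\xi_J)\bmod1$ are independent uniform variables, independent of all indices and triples. This proves the second property. □

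We now prove Theorem 1. The upper bound is the sum of the bias and standard deviation bounds for Eq. (4), and it holds on any input space. Also $\Delta_n\to\Delta$, because $V(a,b,c)\to0$ for each bounded triple.

For the lower bound, apply Lemma 6 with $\chi=t\psi$, where $0\le t\le1$. As $K\to\infty$, only the pairs $(v,s)$ carry information about $\sigma$. Denote the three sampling densities by $\rho_{\rm P}=\eta/\pi$, $\rho_{\rm T}=w$, and $\rho_{\rm U}=1$. With $0/0=0$, put
$$m_i(s)=\frac{\mathrm E[\psi\rho_i\mid s]}{\mathrm E[\rho_i\mid s]}\in[-1,1],\qquad G=\sum_in_i\,\mathrm E[\rho_im_i^2].$$
In sample $i$, the law of $s$ does not depend on $\sigma$, and $v$ has conditional mean $\sigma tm_i(s)$. One observation therefore has affinity
$$\mathrm E\Big[\rho_i\sqrt{1-t^2m_i^2}\Big]\ge1-t^2\mathrm E[\rho_im_i^2].$$
All observations together have affinity at least $1-t^2G$.

Take $a=n_{\rm P}m_{\rm P}/\pi$, $b=n_{\rm T}m_{\rm T}$, and $c=n_{\rm U}m_{\rm U}$ in Lemma 5. Its inequality reads $G\le\sqrt G$, so $G\le1$. The laws of the pairs under the two signs are thus within total variation $\sqrt2\,t$. Eq. (9) with $t=1/3$ gives
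$$M(\mu)\ge\tfrac13\big(1-\tfrac{\sqrt2}3\big)\Delta_n\ge\Delta_n/6.$$

Finally, take $\chi=\psi_0$. Then $\mathrm E[\psi_0\rho\mid s]=0$ for each of the three densities, and also for the negative-class density $(1-\eta)/(1-\pi)$. Neither $p_{\rm tr}$ nor the law of any observed pair $(v,s)$ depends on $\sigma$. Eq. (9) and $K\to\infty$ give the lower bound $\Delta$. □

## B Proof of Theorem 2

The span of $1,\eta,w$ is closed in $L^1(\mu)$, so statement 1 is equivalent to $\Delta=0$. By Theorem 1, it is equivalent to statement 2.

Under statement 1, substitute Eq. (4) and test-sample averages into Eq. (7). Each estimated quantity has error $\mathcal O_p(n^{-1/2})$, and $H$ is nonsingular. This gives statement 3, which implies statement 4.

Now suppose that $\Delta>0$. In the instances of Lemma 6 with $\chi=\psi_0$, each set $\{v=\pm1\}$ has test probability $1/2$. The classifiers $v$ and $-v$ have misclassification rates $1/2-\sigma\Delta$ and $1/2+\sigma\Delta$. As $K\to\infty$, the probability that a rule chooses the worse one, averaged over the instances, tends to $1/2$. This proves the last assertion of the theorem.

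It remains to refute statement 4. Given $\varepsilon_n\to0$, choose increasing $n_j$ with $\varepsilon_{n_j}\le2^{-j}/j$. Take countably many disjoint copies of the preceding construction. Copy $j\ge1$ has mass $2^{-j}$, an independent uniform sign $\sigma_j$, and $K_j=2(3n_j)^2$ cells with their own independent variables $\xi$. Every realization has profile $\mu$, and
$$\theta(f)=\Delta\sum_j2^{-j}\sigma_j.$$
For $\phi=(\mathbf 1\{v=1\},\mathbf 1\{v=-1\})^\top$, we have $H=I/2$, and Eq. (7) gives $\theta(f)=(\beta_1^*-\beta_2^*)/4$. Given a learner, put $\widehat\theta_n=(\widehat\beta_1-\widehat\beta_2)/4$.

Condition on the parameters of all copies except $j$. Each observation falls in copy $j$ with probability $2^{-j}$, whatever its parameters. By Lemma 6, the data laws for $\sigma_j=\pm1$ at sample size $n_j$ are within total variation $1/2$. Eq. (9) shows that
$$\Pr\big(|\widehat\theta_{n_j}-\theta(f)|\ge2^{-j}\Delta\big)$$
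is at least $1/4$ on average over the instance. By the reverse Fatou lemma, its limit superior in $j$ is at least $1/4$ for some fixed instance. Since $2^{-j}/\varepsilon_{n_j}\to\infty$, the error on that instance is not $\mathcal O_p(\varepsilon_n)$. □

## C Proof of Theorem 3

We first bound the error of estimator (8).

**Lemma 7.** *If $w\le B$ and $k\ge2$, estimator (8) has expected absolute error at most $C\{n^{-1/2}+k/(n\log k)\}$, where $C$ depends only on $B$ and $\pi$.*

*Proof.* A Poisson sample size exceeds $n$ with probability at most $2/n$, and clipping cannot increase the error. It therefore suffices to analyze Eq. (8) with independent Poisson counts. Fix $x$ and put $\lambda=Np_{\rm tr}(x)$. The counts $P,U,T$ have means $\lambda\eta/\pi$, $\lambda$, and $\lambda w$.

*Bias.* Let $Q(\lambda)=\sum_jq_j\lambda^j/j!$. Since $q_0=1$,
$$\lambda\,\mathbb E\Big[\frac{1-q_{U+1}}{U+1}\Big]=1-e^{-\lambda}Q(\lambda).$$
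Thus $x$ contributes at most $(B/N)\lambda e^{-\lambda}|Q(\lambda)|$ to the absolute bias.

The Laguerre polynomials $\mathcal L_m^{(\alpha)}(\lambda)=\sum_j(-1)^j\binom{m+\alpha}{m-j}\lambda^j/j!$ satisfy
$$|\mathcal L_m^{(\alpha)}(\lambda)|\le\binom{m+\alpha}{m}e^{\lambda/2}\qquad(\alpha,\lambda\ge0)$$
(Abramowitz and Stegun 1964, 22.14.13). We have $Q=\mathcal L_L^{(2)}/\binom{L+2}2$, and comparing coefficients gives
$$\lambda\mathcal L_L^{(2)}=\mathcal L_L^{(1)}-(L+1)\mathcal L_{L+1}^{(0)}.$$
Hence $\lambda e^{-\lambda}|Q(\lambda)|\le4/(L+2)$. The total bias is at most $4Bk/(N(L+2))$.

*Variance.* Put $Y=PT/(U+1)$. If $\lambda\le1$, then $\mathbb EY^2\le\mathbb EP^2\,\mathbb ET^2\le C\lambda$. If $\lambda>1$, we use
$$\frac1{(U+1)^2}\le\frac1{(U+1)(U+2)}+\frac3{(U+1)(U+2)(U+3)},$$
whose expectation is at most $\lambda^{-2}+3\lambda^{-3}$. This gives $\mathbb EY^2\le(\lambda\eta w/\pi)^2+C\lambda$, while $\mathbb EY=(\lambda\eta w/\pi)(1-e^{-\lambda})$. In both cases $\operatorname{Var}Y\le C\lambda$.

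For the correction term, $|q_j|\le2^{L+2}$ and $\Pr(U\le L)\le2^L\,\mathbb E2^{-U}=2^Le^{-\lambda/2}$. Therefore
$$\mathbb E(Yq_{U+1})^2\le C8^L(1+\lambda)^4e^{-\lambda/2}\le C'\sqrt k.$$
Summing over the independent points, the standard deviation of Eq. (8) is $\mathcal O(n^{-1/2}+k^{3/4}/n)$. Since $k^{3/4}=\mathcal O(k/\log k)$, the lemma follows. □

The next lemma supplies the random point masses. Its first signed moment is close to one, which is needed for the exact limit.

**Lemma 8.** *For $0<\delta\le1/20$ and an integer $L\ge1$, there is a random pair $(u,\zeta)\in(0,L^2/\delta]\times\{\pm1\}$ with*
$$\mathbb Eu=1,\quad\mathbb Eu^2\le4L,\quad\mathbb E[\zeta u]\ge1-10\delta,\quad\mathbb E[\zeta u^t]=0\ \ (2\le t\le L+1).$$

*Proof.* Take nodes $x_0=\delta$ and $x_j=j^2$ for $1\le j\le L$. Put $\gamma_j=\prod_{i\ne j}x_i/(x_i-x_j)$. Lagrange interpolation at zero gives $\sum_j\gamma_j=1$ and $\sum_j\gamma_jx_j^t=0$ for $1\le t\le L$. For $j\ge1$,
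$$|\gamma_j|=\frac{\delta}{j^2-\delta}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{3\delta}{j^2}.$$
These terms sum to at most $5\delta$, so $A:=\sum_j|\gamma_j|$ lies in $[1,1+10\delta]$. Also $W:=\sum_j|\gamma_j|/x_j\le A/\delta$.

Choose $j$ with probability $|\gamma_j|/(x_jW)$, and set $u=x_jW/A$ and $\zeta=\operatorname{sign}\gamma_j$. Then $u\le L^2/\delta$, $\mathbb Eu=1$, and $\mathbb E[\zeta u]=1/A$. The signed moments of orders $2,\dots,L+1$ vanish. Finally,
$$\mathbb Eu^2=\frac W{A^2}\sum_j|\gamma_j|x_j\le\frac{A\delta+3\delta L}{\delta A}\le4L.\qquad\square$$

**Lemma 9.** *Let $\mu$ be finitely supported with $\Delta>0$, and let $0<\delta\le1/20$. There are $c_0>0$ and $k_0$, depending only on $\mu$ and $\delta$, such that for all $k\ge k_0$ and $n\ge1$,*
$$M_{k,n}(\mu)\ge(1-17\delta)\,\Delta\,\min\Big\{1-\delta,\ \frac{c_0k}{n\log k}\Big\}.$$
*This holds even if $n$ negative training points are given.*

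*Proof.* Let $S$ be the support of $\mu$, with masses $\mu_z$ at the values $z=(\eta,w)$. Let $B$ be the largest value of $w$ on $S$. The four sampling densities form the vector
$$\rho(z)=\big(\eta/\pi,\ (1-\eta)/(1-\pi),\ 1,\ w\big),$$
which is affine in $z$. Put $\Gamma=\max_{z\in S}\|\rho(z)\|_1$. In this proof, set
$$K=k-|S|,\quad L=\lceil2\log_2k\rceil,\quad N=\frac{16n}\delta,\quad\tau=\min\Big\{1-\delta,\ \frac{\delta^3K}{\Gamma|S|NL}\Big\}.$$
All $o(1)$ terms below are for $k\to\infty$, uniformly in $n$.

*Step 1: the priors.* Fix $\sigma\in\{\pm1\}$. Independently for each of $K$ points $x$, draw $z_x\sim\mu$ and an independent pair $(u_x,\zeta_x)$ from Lemma 8. Give $x$ the value $z_x$ and the mass $p_{\rm tr}(x)=\tau u_x/K$. Draw $f(x)\in\{\pm1\}$ with conditional mean $\sigma\zeta_x\psi_0(z_x)$, where $\psi_0$ is from Lemma 5.

Let $m_z$ be the total mass assigned to the value $z$. Each $z\in S$ receives one further *reserve* point, with value $z$, mass $(\mu_z-m_z)_+$, and $f=0$. If $m_z\le\mu_z$ for all $z$, we obtain an instance with profile exactly $\mu$. We have
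$$\mathbb Em_z=\tau\mu_z,\qquad\operatorname{Var}m_z\le4L\tau^2\mu_z/K.\tag{10}$$
Since $\tau\le1-\delta$, Chebyshev's inequality shows that the construction succeeds with probability $1-o(1)$.

The sum $\theta(f)=\sum_xf(x)\eta(x)w(x)p_{\rm tr}(x)$ has mean $\sigma\theta_0$, where
$$\theta_0=\tau\Delta\,\mathbb E[\zeta u]\ge(1-10\delta)\tau\Delta.$$
Its standard deviation is at most $2B\tau\sqrt{L/K}=o(1)\,\theta_0$.

Let the learner observe $f$ and, at each point, four independent Poisson counts with mean vector $Np_{\rm tr}(x)\rho(z_x)$.

*Step 2: the first $K$ points.* Put $\alpha(z)=N\tau\rho(z)/K$. For $j\in\mathbb N^4$, let $\Pi_j(\alpha)$ be the probability of the count vector $j$ under the mean vector $\alpha$. At one point, the laws of $(f(x),\text{counts})$ under the two signs have total variation
$$\sum_j\big|\mathbb E[\zeta\,\psi_0(z)\,\Pi_j(u\alpha(z))]\big|.\tag{11}$$
Expanding the exponential gives $\Pi_j(u\alpha)=\sum_{t\ge0}u^tC_{j,t}(\alpha)$. Here $C_{j,t}$ is a homogeneous polynomial of degree $t$, and
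$$\sum_j|C_{j,t}(\alpha)|=(2\|\alpha\|_1)^t/t!.$$
By independence, the term of degree $t$ inside Eq. (11) equals
$$\mathbb E[\zeta u^t]\cdot\mathbb E[\psi_0(z)\,C_{j,t}(\alpha(z))].$$
For $t\le1$, the second factor vanishes, because $\psi_0$ is orthogonal to affine functions of $z$. For $2\le t\le L+1$, the first factor vanishes.

The choice of $\tau$ ensures $u\|\alpha(z)\|_1\le\delta^2L$. Thus Eq. (11) is at most
$$\sum_{t\ge L+2}\frac{(2\delta^2L)^t}{t!}\le\sum_{t\ge L+2}(2e\delta^2)^t\le2^{-L}\le k^{-2}.$$
The $K$ independent points together contribute at most $1/k$.

*Step 3: the reserve points.* Compare their counts with those generated by the deterministic masses $(1-\tau)\mu_z\ge\delta\mu_z$, which carry no information. The actual and deterministic masses differ by at most $|m_z-\tau\mu_z|$.

Poisson vectors with means $\lambda,\lambda'$ have affinity $\exp\{-\frac12\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2\}$. Their squared total variation is therefore at most $\sum_i(\lambda_i-\lambda_i')^2/\lambda_i'$, omitting coordinates where both means vanish. Condition on the first $K$ points, and then use Jensen's inequality and Eq. (10). For each sign, the replacement changes the joint law of the observations by at most
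$$\Big(N\Gamma\sum_z\frac{\operatorname{Var}m_z}{\delta\mu_z}\Big)^{1/2}\le\Big(\frac{4N\Gamma|S|L\tau^2}{\delta K}\Big)^{1/2}\le2\delta.$$
The two observation laws are consequently within total variation $4\delta+1/k$.

*Step 4: the reduction.* Take an estimator with worst-case error $R$ on samples of size $n$. Order each Poisson sample at random and give the estimator the first $n$ points, returning zero if there are too few. Clip its output to $[-\theta_0,\theta_0]$.

By Chebyshev's inequality, some sample is too small with probability at most $16/N\le\delta$, given that the construction succeeds. If either step fails, the clipped output is still within $2\theta_0$ of $\sigma\theta_0$. Otherwise, the estimator receives i.i.d. samples from an instance with profile $\mu$. Eq. (9) and the bound on the standard deviation of $\theta(f)$ yield
$$\theta_0(1-4\delta-1/k)\le R+o(1)\,\theta_0+2\theta_0\big(\delta+o(1)\big).$$
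For large $k$, this gives $R\ge(1-7\delta)\theta_0\ge(1-17\delta)\tau\Delta$. □

We can now prove Theorem 3. For the parametric lower bound, represent each $z\in S$ by two points, with $f=\pm1$ and masses $\mu_z(1\pm\sigma t)/2$. The profile is $\mu$, and $\theta(f)=\sigma t\pi'$. Each observation has affinity $\sqrt{1-t^2}$, so $4n$ observations have total variation at most $2t\sqrt n$. Taking $t=1/(4\sqrt n)$ in Eq. (9) gives
$$M_{k,n}(\mu)\ge\frac{\pi'}{8\sqrt n}.$$

For a hyperbolic profile, estimator (4) matches this bound. For any other profile, combine it with Lemma 9 at $\delta=1/20$. Lemma 7 and clipping give the matching upper bound.

If $n,k\to\infty$ and $n=o(k/\log k)$, Lemma 9 gives
$$\liminf M_{k,n}(\mu)\ge(1-17\delta)(1-\delta)\Delta$$
for every small $\delta$; this is trivial when $\Delta=0$. Since $M_{k,n}(\mu)\le\Delta_n\to\Delta$, the limit is $\Delta$. □
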